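\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Utility Bounds for Differentially Private Models\\ without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang, Liu, Li and Wang (2022) state an $\tO\big(\frac{\sqrt p}{n\epsilon}\big)$ high probability excess population risk bound for differentially private learning, assuming the Polyak-{\L}ojasiewicz (PL) condition and a smooth or H\"older smooth loss. We improve the bound to $\tO\big(\frac{G^2}{\mu}\big(\frac1n+\frac{p}{n^2\epsilon^2}\big)\big)$ and remove the smoothness assumption. The loss only has to be $G$-Lipschitz, with empirical risks that satisfy the $\mu$-PL condition. It may be non-convex and non-differentiable. The bound contains no condition number, and it is optimal up to logarithmic factors even for quadratic losses. The algorithm runs exponential weights on lower models of the risk, which the PL condition provides. It is not computationally efficient. For $\alpha$-H\"older smooth losses we also give an efficient algorithm, which needs the PL condition only for the population risk. Its dependence on $n$, $p$ and $\epsilon$ is optimal up to logarithms whenever $\alpha\ge1/3$.
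\end{abstract}

\section{Introduction}

A model trained on personal records can reveal those records. Differential privacy (DP) \cite{DMNS} limits this leakage, and the cost of the protection is measured by the excess population risk. Consider $n$ samples, $p$ parameters and a privacy budget $(\epsilon,\delta)$, and write
\begin{equation}\label{eq:u}
u=\frac{\sqrt{p\log(n/\delta)}}{n\epsilon}.
\end{equation}
For $G$-Lipschitz and $\mu$-strongly convex losses, the optimal excess risk is $\frac{G^2}{\mu}(\frac1n+u^2)$ up to logarithms, whether or not the loss is smooth \cite{BST,FKT}.

The Polyak-{\L}ojasiewicz (PL) condition is the usual substitute for strong convexity in non-convex learning. Under this condition, Kang et al.\ \cite{Kang} state a high probability bound of order $\tO(u)$, first for smooth losses and then for H\"older smooth ones. This is the square root of the strongly convex privacy term. Other analyses reach $u^2$, but they need smoothness or weak convexity, and they pay for it through a condition number \cite{WYX,LGR,Menart,LUW}. These methods follow a descent path. A rougher loss forces shorter steps, and every step spends privacy. This leads to the following question.

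\medskip
\emph{Does the PL condition give the strongly convex rate for private learning, with high probability, when the loss is only Lipschitz?}
\medskip

We show that it does. Our contributions are as follows.
(1) For Lipschitz losses whose empirical risks satisfy the PL condition, we prove the high probability bound $\tO\big(\frac{G^2}{\mu}(\frac1n+u^2)\big)$ (Theorem~\ref{thm:main}). It needs no smoothness, no weak convexity, no uniqueness of minimizers and no minimum sample size.
(2) We prove the same bound when the PL condition holds only for population risks, over a known convex set of distributions (Theorem~\ref{thm:model}). A standard argument shows that the rate is optimal (Theorem~\ref{thm:lower}).
(3) The algorithm behind these results takes at least exponential time in $p$. For $\alpha$-H\"older smooth losses we give an efficient one, whose rate is $\tO(\frac1n+u^2)$ for $\alpha\ge1/3$ and a fixed condition number (Theorem~\ref{thm:holder}).

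Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the algorithms and the bounds, and Section 5 concludes. All proofs are in Appendix A. The paper is theoretical and reports no experiments.

\begin{table}[t]
\centering\small
\caption{Excess risk bounds, omitting logarithms and the factor $G^2/\mu$. Here $\kappa$ is the condition number, E.\ means in expectation, and H.P.\ means with high probability. All losses are Lipschitz. The constants in \cite{Kang} are unspecified. The PL assumptions differ between rows (see Section 2).}
\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
& Assumptions & Risk & Utility bound & Type\\
\midrule
\cite{FKT} & strongly convex & population & $1/n+u^2$ & E.\\
\cite{Kang} & (H\"older) smooth, PL & population & $u$ & H.P.\\
\cite{LGR} & smooth, PL & population & $\kappa/n+\kappa^2u^2$ & E.\\
\cite{Menart} & smooth or weakly convex, PL & empirical & $\kappa u^2$ & H.P.\\
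\midrule
Theorem~\ref{thm:main} & PL & population & $1/n+u^2$ & H.P.\\
Theorem~\ref{thm:holder} & $\alpha$-H\"older smooth, PL & population & $1/n+u^2+(\kappa u^2)^{\min\{2,\frac{2\alpha}{1-\alpha}\}}$ & H.P.\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Wang, Ye and Xu \cite{WYX} obtained excess empirical risk of order $u^2$ for smooth PL losses. Lowy, Ghafelebashi and Razaviyayn \cite{LGR} allowed constraints. They proved the population bound in Table~\ref{tab}, assuming that minibatch risks satisfy a proximal PL inequality in expectation. Menart et al.\ \cite{Menart} proved high probability empirical bounds for smooth or weakly convex losses. Lowy, Ullman and Wright \cite{LUW} bounded the empirical gradient of smooth PL losses by $\tO(Gu)$ once $n$ is large in terms of $\kappa$. The empirical bounds in these works need the PL condition only on the observed dataset. Kang et al.\ \cite{Kang} use it on every dataset, in order to obtain uniform stability, and also for the population risk. Theorem~\ref{thm:main} keeps the first of their two requirements, and Theorem~\ref{thm:holder} keeps the second. To our knowledge, no earlier result reaches $u^2$ for PL losses that are neither smooth nor weakly convex, even for the empirical risk.

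Our main argument starts from invexity \cite{Hanson}. Mart\'inez-Legaz \cite{ML} characterized the finite families of functions that are invex with a common kernel, and \cite{RNM} treats the non-smooth case. Lemma~\ref{lem:kernel} is a quantitative PL version of that idea. Exponential weights with curved losses is classical \cite{HAK}. Choosing the query distribution by duality follows the spirit of \cite{LG}, and Lemma~\ref{lem:balance} resembles the existence result for expected variational inequalities \cite{EVI}. Optimization through statistical queries is studied in \cite{FGV}. Theorem~\ref{thm:holder} uses the tree form of variance reduction from \cite{Fang,AFKT,Arora}.

We also have to reuse the sample without overfitting it. The usual transfer from privacy to generalization \cite{BNS} answers $k$ adaptive queries to accuracy $a$ with $\tO(\sqrt k/a^2)$ samples, which is too many for our purpose. Whether $\tO(\sqrt k/a+1/a^2)$ samples suffice is discussed in \cite{LT} and taken up in the recent paper \cite{Grib}. Lemmas~\ref{lem:priv} and~\ref{lem:acc} give a private statement of this kind. We use it as a tool and prove it in full, but claim no priority for that rate. The construction combines the reusable holdout \cite{Holdout}, the sparse vector technique \cite{DR}, reweighting after a failed test \cite{HR} and one-bit answers \cite{Blanc}. Its privacy proof is a case of concurrent composition \cite{VW,Lyu}.

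\section{Preliminaries}

The dataset $D=(z_1,\dots,z_n)$ is drawn i.i.d.\ from an unknown distribution $P$ on $\cZ$. The parameter space $\cC\subset\mathbb R^p$ is compact and convex, and lies in a ball of radius $M_\cC$. The loss $\ell(z,\theta)$ is measurable and integrable in $z$. For a distribution $Q$ we write $Qf=\E_{z\sim Q}f(z)$ and $R_Q(\theta)=Q\ell(\cdot,\theta)$. The population risk is $R=R_P$, its minimum over $\cC$ is $R^*$, and $R_n$ is the empirical risk.

Throughout, $\epsilon\in(0,1]$, $\delta,\zeta\in(0,\frac12]$, and norms are Euclidean. The notation $\lesssim$ hides only universal constants. The learner knows $\ell$, $\cC$ and the parameters in the assumptions.

\begin{definition}[Differential privacy \cite{DMNS}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\PP[\mathcal A(D)\in E]\le e^\epsilon\PP[\mathcal A(D')\in E]+\delta$ for every event $E$ and all adjacent $D,D'$, that is, datasets that differ in one entry.
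\end{definition}

\begin{assumption}[$G$-Lipschitz]\label{a:lip}
Each $\ell(z,\cdot)$ is $G$-Lipschitz on an open neighborhood of $\cC$.
\end{assumption}

Let $\partial\ell(z,\theta)$ be the Clarke subdifferential \cite[Section 2.1]{Clarke}. It is a non-empty compact convex subset of the ball of radius $G$, and it equals $\{\nabla\ell(z,\theta)\}$ for continuously differentiable losses. Its support function satisfies
\begin{equation}\label{eq:clarke}
\ell^\circ(z,\theta;h):=\max_{g\in\partial\ell(z,\theta)}\ip gh\ \ge\ \limsup_{s\downarrow0}\frac{\ell(z,\theta+sh)-\ell(z,\theta)}{s}.
\end{equation}
The tangent cone $\cT(\theta)$ is the closure of $\{t(y-\theta):t\ge0,\ y\in\cC\}$. The feasible length of a vector $g$ is
\[
|g|_\theta=\max\{-\ip gh: h\in\cT(\theta),\ \|h\|\le1\}.
\]
By Moreau's decomposition, $|g|_\theta$ is the distance from $g$ to the dual cone $\cT^*(\theta)=\{x:\ip xh\ge0\text{ for all }h\in\cT(\theta)\}$.

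\begin{assumption}[Polyak-{\L}ojasiewicz condition]\label{a:pl}
For all $D\in\cZ^n$, $\theta\in\cC$ and $g_i\in\partial\ell(z_i,\theta)$,
\[
\Big|\frac1n\sum_{i=1}^ng_i\Big|_\theta^2\ge2\mu\Big(R_n(\theta)-\min_\cC R_n\Big).
\]
\end{assumption}

\begin{remark}
For a continuously differentiable loss, the left side equals $\|\nabla R_n(\theta)\|^2$ at interior points and wherever a gradient step stays in $\cC$. The analysis in \cite{Kang} takes unprojected steps, so this is its PL inequality with the boundary case made explicit. Some restriction of the domain is needed, because the Lipschitz and PL conditions conflict on all of $\mathbb R^p$ \cite{LGR,Menart}.

Every $\mu$-strongly convex loss satisfies Assumption~\ref{a:pl}. Up to the value of $\mu$, the assumption is preserved by $C^1$ diffeomorphisms between convex domains. Such maps need not preserve weak convexity or H\"older smoothness.
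\end{remark}

The next assumption is used only in Theorem~\ref{thm:holder}.

\begin{assumption}[$\alpha$-H\"older smooth]\label{a:holder}
The loss is differentiable in $\theta$, and for some $\alpha\in(0,1]$ we have $\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|\le H\|\theta-\theta'\|^\alpha$ for all $z\in\cZ$ and $\theta,\theta'\in\cC$.
\end{assumption}

Logarithmic factors are expressed through
\[
\Lambda=\log\frac{n(1+\mu M_\cC/G)}{\zeta}.
\]
Replacing $\ell(z,\theta)$ by $\frac{\mu}{G^2}\ell(z,G\theta/\mu)$ and $\cC$ by $\frac\mu G\cC$ makes $G=\mu=1$ and leaves $\Lambda$ unchanged. \emph{All algorithms, lemmas and proofs of upper bounds are written in this normalization.}

\section{Optimal Utility Bounds for Differentially Private Models}

\subsection{Privacy Guarantees}

Our learners see the data only through an oracle. It receives a function $f:\cZ\to[-1,1]$ and returns a random sign whose mean is close to $Pf/4$. Its parameters are
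\begin{gather*}
\rho=\frac{\epsilon^2}{45\log(n/\delta)},\qquad m=\Big\lfloor\frac n{2\Lambda^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{\rho m^2}4\Big\rfloor,\qquad J=\lceil\log_2(2+\rho m)\rceil,\\
\epsilon_0=\sqrt{\rho2^{-J}},\qquad\sigma=\frac{12}{m\epsilon_0},\qquad\gamma=12\sigma\Lambda,\qquad\tau=(3J+1)\gamma.
\end{gather*}
If $T=0$, then $\Lambda^2/n+\Lambda^4u^2\gtrsim1$. Under each of our PL assumptions the excess risk is at most $1$, so any fixed output then satisfies our upper bounds. We therefore assume $T\ge1$. This gives $m\ge12$, hence $n\ge24\log^2(2n)$ and $n\ge1000$. From $2+\rho m\le2^J\le4+2\rho m$ we obtain
\begin{equation}\label{eq:par}
2^{J+1}\le n,\qquad J+1\le\tfrac32\Lambda,\qquad\epsilon_0^2\le\frac1m,\qquad\frac1T\lesssim\frac{\Lambda^4u^2}p,\qquad\tau^2\lesssim\frac{\Lambda^6}n+\Lambda^8u^2.
\end{equation}

\begin{algo}[Reweighted holdout oracle]\label{alg:oracle}
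The oracle has $\lfloor\Lambda\rfloor$ copies, which are used one after another. Each copy owns $J+1$ batches $S_0,\dots,S_J$ of $m$ samples. All batches are disjoint, which is possible by \eqref{eq:par}. A copy starts with functions $\psi_0=\dots=\psi_J=0$ on $\cZ$, a counter $U=0$, and independent thresholds $\xi_1,\dots,\xi_J\sim\mathrm{Lap}(\sigma)$. It handles a query $f$ as follows.
\begin{enumerate}
\item Compute $a_j=\frac1m\sum_{z\in S_j}(1+\tanh\psi_j(z))f(z)$ for $j=0,\dots,J$.
\item For $j=1,\dots,J$ and $s=\pm1$, in a fixed order, draw a fresh $\nu\sim\mathrm{Lap}(\sigma)$ and test whether
\[
s(a_{j-1}-a_j)+\nu\ge2\gamma+\xi_j.
\]
Stop at the first success, called an \emph{alarm at link $j$}, and set
\[
\psi_{j-1}\leftarrow\psi_{j-1}-\gamma sf,\qquad\psi_j\leftarrow\psi_j+\tfrac12\gamma sf,\qquad U\leftarrow U+2^j.
\]
If now $U\ge2^J$, retire this copy and pass $f$ to the next one. Otherwise redraw $\xi_j$ and return to step 1.
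\item If there is no alarm, output $Y\in\{-1,1\}$ with mean $a_0/4$.
\end{enumerate}
Once all copies have retired, the oracle outputs uniform signs.
\end{algo}

\begin{lemma}\label{lem:priv}
A learner that accesses the data only through at most $T$ adaptive calls to Algorithm~\ref{alg:oracle} is $(\epsilon,\delta)$-DP.
\end{lemma}

Call an interaction \emph{ideal} if every answer satisfies $|4\E[Y\mid\mathcal F]-Pf|\le\tau$. Here $\mathcal F$ consists of the earlier answers and the learner's random choices up to and including the query $f$.

\begin{lemma}\label{lem:acc}
If $D\sim P^n$, the interaction of such a learner with Algorithm~\ref{alg:oracle} can be coupled with an ideal interaction so that the two agree with probability at least $1-\zeta/3$.
\end{lemma}

Vectors are measured through random projections. Put $B=\sqrt{2\log n}$ and $b=B\tau+2/\sqrt n$, so that
\begin{equation}\label{eq:b}
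b^2\lesssim\Lambda^7/n+\Lambda^9u^2.
\end{equation}
Let $g:\cZ\to\mathbb R^p$ satisfy $\|g(z)\|\le1$. To \emph{probe} $g$, draw $v$ uniformly from $\{-1,1\}^p$, query the function $\ip{g(z)}v/B$ clipped to $[-1,1]$, and return $\hat g=4BYv$.

\begin{lemma}\label{lem:probe}
In an ideal interaction, conditionally on the learner's history before a probe, every fixed $x$ with $\|x\|\le1/(8B)$ satisfies
\[
\E\exp\ip{\hat g}x\le\exp\big(\ip{Pg}x+b\|x\|+28B^2\|x\|^2\big).
\]
\end{lemma}

These lemmas are proved in Appendices A.1 and A.2. None of them uses the PL condition, so privacy holds even if that condition fails.

\subsection{Analysis of the excess population risk}

We first state the main result. The algorithm is described after the lemmas on which it rests.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:lip} and~\ref{a:pl} hold. There is an $(\epsilon,\delta)$-DP algorithm such that, for every $P$, with probability at least $1-\zeta$,
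\begin{equation}\label{eq:main}
R(\hat\theta_n)-R^*\lesssim\frac{G^2}\mu\left(\frac{\Lambda^7}n+\frac{\Lambda^9\,p\log(n/\delta)}{n^2\epsilon^2}\right).
\end{equation}
\end{theorem}

\begin{remark}
Only the range $u\le1$ is of interest. There, \eqref{eq:main} improves the $\tO(u)$ bounds of \cite[Theorems 1 and 3]{Kang} by a factor of order $\min\{\sqrt p/\epsilon,\ n\epsilon/\sqrt p\}$, up to logarithms. It also removes their smoothness assumptions, their bound on the loss values and their restriction $\zeta>e^{-p/8}$. Our logarithmic factors are larger than theirs, and we have not optimized them.
\end{remark}

We derive Theorem~\ref{thm:main} from a statement about population risks.

\begin{assumption}[PL condition on a convex model]\label{a:model}
The set $\cZ$ is finite, and $P$ belongs to a known closed convex set $\cP$ of distributions. For all $Q\in\cP$, all $\theta\in\cC$ and all selections $g(z)\in\partial\ell(z,\theta)$,
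\[
|Qg|_\theta^2+\frac{G^2}n\ge2\mu\Big(R_Q(\theta)-\min_\cC R_Q\Big).
\]
\end{assumption}

No bound below depends on $|\cZ|$. The assumption allows some empirical risks to violate the PL condition. For example, in least squares $\cP$ can be the set of distributions whose feature second moment matrix is at least $\mu I$.

The next three lemmas hold under Assumptions~\ref{a:lip} and~\ref{a:model}, and are proved in Appendix A.3. Each replaces one use of convexity. The first provides a substitute for the vector $y-\theta$ that does not depend on the unknown distribution.

\begin{lemma}[Common kernel]\label{lem:kernel}
For all $\theta,y\in\cC$ there is $\eta(\theta,y)\in\cT(\theta)$ with $\|\eta(\theta,y)\|\le1$ such that, for all $Q\in\cP$ and all selections $g(z)\in\partial\ell(z,\theta)$,
\[
R_Q(y)\ge R_Q(\theta)+\ip{Qg}{\eta(\theta,y)}+\frac12\|\eta(\theta,y)\|^2-\frac1{2n}.
\]
\end{lemma}

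In the convex case, exponential weights queries the mean of its current distribution, where the vectors $y-\theta$ average to zero. The kernel may be discontinuous, and it need not have such a point. A random query point serves instead.

\begin{lemma}[Balancing]\label{lem:balance}
For every map $h$ with $h(\theta)\in\cT(\theta)$ for all $\theta\in\cC$, there is a finitely supported distribution $\pi$ on $\cC$ such that
\[
\E_{\theta\sim\pi}\,\ell^\circ(z,\theta;h(\theta))\ge-1/n\qquad\text{for every }z\in\cZ.
\]
\end{lemma}

The third lemma replaces the averaging of iterates.

\begin{lemma}[Averaging]\label{lem:avg}
For $\theta_1,\dots,\theta_T\in\cC$, let $F(\theta)=\max_{Q\in\cP}\big[R_Q(\theta)-\frac1T\sum_tR_Q(\theta_t)\big]$. Then $\min_\cC F\le\frac1{2n}$.
\end{lemma}

\begin{algo}[Balanced exponential weights]\label{alg:main}
Let $\cN\subset\cC$ be a $\frac1n$-net with $|\cN|\le(1+2nM_\cC)^p$. Let $w_1$ be uniform on $\cN$, and put $\lambda=1/(448B^2)$. For $t=1,\dots,T$:
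\begin{enumerate}
\item Set $h_t(\theta)=\sum_{y\in\cN}w_t(y)\eta(\theta,y)$. Draw $\theta_t$ from the distribution given by Lemma~\ref{lem:balance} for $h_t$.
\item For each $z$, choose $g_t(z)\in\partial\ell(z,\theta_t)$ maximizing $\ip{g_t(z)}{h_t(\theta_t)}$. Probe $g_t$ to obtain $\hat g_t$.
\item Set $c_t(y)=\ip{\hat g_t}{\eta(\theta_t,y)}+\frac14\|\eta(\theta_t,y)\|^2$ and $w_{t+1}(y)\propto w_t(y)e^{-\lambda c_t(y)}$.
\end{enumerate}
Return a minimizer $\hat\theta_n$ of the function $F$ in Lemma~\ref{lem:avg}.
\end{algo}

\begin{theorem}\label{thm:model}
Suppose Assumptions~\ref{a:lip} and~\ref{a:model} hold. Then Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP, and it satisfies \eqref{eq:main} with probability at least $1-\zeta$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:model} are proved in Appendix A.4, along the following lines. By Lemma~\ref{lem:balance}, the total unnormalized weight barely grows in expectation. By Lemma~\ref{lem:kernel}, the logarithm of the weight of the best net point grows at a rate proportional to the excess risk of $\theta_t$. So the excess risks sum to about $\log|\cN|/\lambda=\tO(p)$, plus $\mathcal O(b^2)$ per round. Dividing by $T$, which is of order $n^2\epsilon^2$ up to logarithms, gives the rate. Consecutive query points need not be close, which is why smoothness plays no role.

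The rate is optimal. For strongly convex losses this is known \cite{BST,FKT}. Appendix A.5 gives the usual fingerprinting proof \cite{BUV,KLSU} in our setting.

\begin{theorem}\label{thm:lower}
For all $G,\mu,p,n$ there is a quadratic loss that satisfies Assumptions~\ref{a:lip} and~\ref{a:pl} with $M_\cC\le G/\mu$ and has the following property. If $\delta\le1/(48n)$, then for every $(\epsilon,\delta)$-DP algorithm there is a distribution $P$ with
\[
\E R(\hat\theta_n)-R^*\gtrsim\frac{G^2}\mu\min\Big\{1,\ \frac1n+\frac p{n^2\epsilon^2}\Big\}.
\]
\end{theorem}

Taking $\zeta=1/(2n)$ turns \eqref{eq:main} into a bound in expectation, so the two results match up to logarithms.

Algorithm~\ref{alg:main} keeps a weight for every point of a net, so it is not efficient. For H\"older smooth losses, the same oracle supports an efficient method. This method needs the PL condition only for the true population risk.

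\begin{theorem}\label{thm:holder}
Suppose Assumptions~\ref{a:lip} and~\ref{a:holder} hold, and $|\nabla R(\theta)|_\theta^2\ge2\mu(R(\theta)-R^*)$ on $\cC$. Put
\[
\kappa=\max\Big\{1,\frac G\mu\Big(\frac HG\Big)^{1/\alpha}\Big\},\qquad\beta=\min\Big\{2,\frac{2\alpha}{1-\alpha}\Big\},
\]
with $\beta=2$ for $\alpha=1$. There is an $(\epsilon,\delta)$-DP algorithm such that, with probability at least $1-\zeta$,
\[
R(\hat\theta_n)-R^*\lesssim\frac{G^2}\mu\Big(\frac{\Lambda^9}n+\Lambda^{11}u^2+\big(\Lambda^{11}\kappa u^2\big)^\beta\Big).
\]
It uses $\mathrm{poly}(n,p)$ arithmetic operations, gradient evaluations, and linear minimizations over intersections of $\cC$ with a ball.
\end{theorem}

The algorithm and its proof are in Appendix A.6. It estimates gradient differences at all dyadic time scales, and gives each one a number of probes proportional to its squared magnitude.

\begin{remark}
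For $\alpha\ge1/3$ we have $\beta\ge1$, so the rate is optimal for fixed $\kappa$, up to logarithms. For $\alpha>1/3$, the term containing $\kappa$ is of lower order as $u\to0$. The exponent of $u$ exceeds that of \cite{Kang} whenever $\alpha>1/5$. We do not know whether Theorem~\ref{thm:holder} is tight for $\alpha<1/3$.
\end{remark}

\section{Conclusions}

Lipschitz losses whose empirical risks satisfy the PL condition can be learned privately at the strongly convex rate $\tO\big(\frac{G^2}\mu\big(\frac1n+\frac p{n^2\epsilon^2}\big)\big)$, with high probability. Smoothness therefore has no effect on the minimax rate beyond logarithms. For H\"older exponents of at least $1/3$ and a fixed condition number, the rate is attained efficiently. We leave open the exact logarithmic factors and the existence of an efficient optimal algorithm for rougher losses.

\appendix
\section{Details of Proofs}

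\subsection{Proof of Lemma~\ref{lem:priv}}

We use two facts from \cite[Propositions 1.3 and 1.4]{BS}. Let $r$ be the likelihood ratio of two distributions, with expectations taken under the denominator.
\begin{itemize}
\item[(a)] If $e^{-a}\le r\le e^a$, then $\E r^q\le e^{q(q-1)a^2/2}$ for all $q>1$.
\item[(b)] Suppose the outputs of an algorithm satisfy $\E r^q\le e^{q(q-1)\rho}$ for all adjacent datasets and all $q>1$. Then the algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\end{itemize}

Consider one copy. Fix the learner's randomness, and fix the data and noise of the other copies. The \emph{transcript} $\omega$ of the copy is the sequence of its test outcomes and output signs. It has bounded length. It determines the queries, the functions $\psi_j$ and the learner's output. We claim that if adjacent datasets $D,D'$ differ in batch $S_j$, then
\begin{equation}\label{eq:renyi}
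\sum_\omega\PP_D(\omega)^q\,\PP_{D'}(\omega)^{1-q}\le\exp\big(q(q-1)2^{-j}\rho\big)\qquad(q>1).
\end{equation}
The lemma follows from \eqref{eq:renyi} and (b), because $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$.

Divide the transcript into blocks. Each output sign is a block, and the tests that share one draw of a threshold form a block. There are at most $T$ sign blocks, and at most $2^{J-i}$ test blocks at link $i$. Different blocks use independent noise. Hence the probability of a transcript prefix is a product with one factor per block. Let $r_k$ be the ratio of the factors of block $k$ under $D$ and $D'$, with $r_k=1$ if the block has not started.

Given a prefix, the change of dataset moves $a_j$ by at most $4/m$ and leaves every other $a_i$ unchanged. This gives $e^{-\epsilon_k}\le r_k\le e^{\epsilon_k}$ with the following values.
\begin{itemize}
\item For a test block at link $j$ or $j+1$, $\epsilon_k=\epsilon_0$. Indeed, raise the threshold by $4/m$, and raise the noise of the block's only alarm, if there is one, by $8/m$. This reproduces the same outcomes on the other dataset. It changes the noise density by a factor of at most $e^{12/(m\sigma)}=e^{\epsilon_0}$.
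\item For a sign block when $j=0$, $\epsilon_k=2/m$. Indeed, both outcomes have probability at least $1/4$, and these probabilities move by at most $1/(2m)$.
\item For every other block, $r_k=1$. We omit these blocks.
\end{itemize}

Let $\phi_k$ be the affine function that agrees with $x^q$ at $x=e^{\pm\epsilon_k}$. Each new transcript entry updates at most one $r_k$, and the past determines which one. Under $D'$, the update multiplies $r_k$ by a factor of conditional mean one. So $\prod_k\phi_k(r_k)$ is a martingale. By convexity of $x^q$,
\[
\E_{D'}\prod_kr_k^q\le\E_{D'}\prod_k\phi_k(r_k)=\prod_k\phi_k(1)\le\exp\Big(q(q-1)\sum_k\epsilon_k^2/2\Big).
\]
The last step is (a), since $\phi_k(1)$ is the $q$-th moment of a mean-one variable with values $e^{\pm\epsilon_k}$.

For $j\ge1$, we have $\sum_k\epsilon_k^2/2\le\frac12(2^{J-j}+2^{J-j-1})\epsilon_0^2\le2^{-j}\rho$. For $j=0$, the sum is at most $2^{J-2}\epsilon_0^2+2T/m^2\le\rho$. This proves \eqref{eq:renyi}.\qed

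\subsection{Proofs of Lemmas~\ref{lem:acc} and~\ref{lem:probe}}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Consider one copy. Condition on the learner's randomness and on the data and noise of the earlier copies. The batches of this copy are still i.i.d.\ from $P$. By \eqref{eq:par},
\begin{equation}\label{eq:gamma}
\gamma\ge144\Lambda/\sqrt m,\qquad\epsilon_0/\gamma\le1/(144\Lambda).
\end{equation}

\emph{Step 1: the answers of the copy are accurate.}
The copy has at most $2^{J-1}\le n$ alarms, so it draws at most $2J(T+n)+J+n\le n^3$ Laplace variables. Let $E$ be the event that all of them have absolute value at most $\gamma/2=6\sigma\Lambda$. Then $\PP(E^c)\le n^3e^{-6\Lambda}\le\zeta/n^3$. On $E$, an alarm implies $s(a_{j-1}-a_j)\ge\gamma$, and an output implies $|a_{j-1}-a_j|\le3\gamma$ for all $j$.

Consider a second run with the same noise, in which every test at link $J$ is declared to fail. Its at most $T$ queries are independent of $S_J$. The real run agrees with it, and has $\psi_J=0$, until the first alarm at link $J$. That alarm retires the copy. By Hoeffding's inequality, every query answered by the copy therefore satisfies $|a_J-Pf|\le\gamma$, except with probability $2Te^{-m\gamma^2/2}\le\zeta/n^3$.

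So, except with probability $2\zeta/n^3$, all outputs of the copy have $|a_0-Pf|\le(3J+1)\gamma=\tau$.

\emph{Step 2: alarms decrease a potential.}
Define
\[
\Phi_j=\frac1m\sum_{z\in S_j}\big(\psi_j(z)+\log\cosh\psi_j(z)\big)-P\psi_j,\qquad\Phi=\sum_{j=0}^J2^j\Phi_j.
\]
Initially $\Phi=0$. The function $x+\log\cosh x$ has derivative $1+\tanh x$ and second derivative at most $1$. So adding $cf$ to $\psi_j$ changes $\Phi_j$ by at most $c(a_j-Pf)+c^2/2$. In an alarm at link $j$ the terms containing $Pf$ cancel, and the change in $\Phi$ is at most
\[
2^{j-1}\Big(-\gamma s(a_{j-1}-a_j)+\tfrac34\gamma^2\Big).
\]
We always have $|a_j|\le2$ and $U<2^{J+1}$. Hence the final values satisfy
\begin{equation}\label{eq:pot}
\Phi\le-U\gamma^2/8\ \text{ on }E,\qquad\Phi\le2^J(4\gamma+\gamma^2)\ \text{ always}.
\end{equation}

\emph{Step 3: privacy bounds the expected decrease.}
Fix a sample position $i$ in $S_j$, and put $r=r(z_i,\omega)=\PP(\omega)/\PP(\omega\mid z_i)$. Then $\E r=1$. Since the final $\psi_j$ is a function of $\omega$, we also have $\E[P\psi_j]=\E[r\,\psi_j(z_i)]$. The map $(x,y)\mapsto x^qy^{1-q}$ is jointly convex. Averaging \eqref{eq:renyi} over the other samples and over an independent replacement of $z_i$ therefore gives
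\[
\E r^q\le\exp\big(q(q-1)2^{-j}\rho\big).
\]
The choice $q=2$ gives $\E(r-1)^2\le3\cdot2^{-j}\rho$. The choice $q=1+1/(3\rho)$ gives
\[
\E[r\mathbf 1_{r>2}]\le2^{1-q}e^{q(q-1)\rho}\le2e^{-1/(9\rho)}\le2n^{-5}.
\]
For $|c|\le1$, Jensen's inequality with weights $(1\pm c)/2$ shows that, for every real $x$,
\[
cx-\log\cosh x\le\tfrac{1+c}2\log(1+c)+\tfrac{1-c}2\log(1-c)\le c^2.
\]
Use this with $c=r-1$ when $r\le2$, and use $|\psi_j|\le\gamma n$ when $r>2$. The result is
\[
\E\big[(r-1)\psi_j(z_i)-\log\cosh\psi_j(z_i)\big]\le3\cdot2^{-j}\rho+2\gamma n^{-4}.
\]
The average of the left side over $i$ is $\E[-\Phi_j]$. Consequently
\begin{equation}\label{eq:epot}
\E[-\Phi]\le3(J+1)\rho+2^{J+2}\gamma n^{-4}.
\end{equation}

\emph{Step 4: conclusion.}
Retirement means $U\ge2^J$. By \eqref{eq:pot},
\[
\tfrac18\,2^J\gamma^2\,\PP(\text{retire},E)\le\E[-\Phi]+2^J(4\gamma+\gamma^2)\PP(E^c).
\]
With \eqref{eq:epot}, \eqref{eq:gamma}, \eqref{eq:par} and $n\ge1000$, this gives
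\[
\PP(\text{retire})\le24(J+1)\frac{\epsilon_0^2}{\gamma^2}+\frac{32}{\gamma n^4}+\frac{32/\gamma+9}{n^3}\le e^{-2}.
\]
The bound holds conditionally on the earlier copies. So all copies retire with probability at most $e^{-2\lfloor\Lambda\rfloor}\le\zeta/n$.

Together with Step 1, this shows that every output is drawn with a mean within $\tau/4$ of $Pf/4$, except with probability $\zeta/n+2\lfloor\Lambda\rfloor\zeta/n^3\le\zeta/3$. Define a second interaction that uses the mean $Pf/4$ whenever this condition fails, and is otherwise identical. It is ideal, and it gives the required coupling.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Write $4B\,\E[Y\mid v]=\ip{Pg}v+e(v)$. The interaction is ideal, so
\[
|e(v)|\le B\tau+\E_{z\sim P}\big(|\ip{g(z)}v|-B\big)_+.
\]
For each $z$, Hoeffding's inequality gives
\[
\E_v\big(|\ip{g(z)}v|-B\big)_+^2\le\int_0^\infty4te^{-(B+t)^2/2}\,dt\le\frac4n.
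\]
Thus $\E e(v)^2\le b^2$ by Minkowski's inequality. Put $X=\ip{\hat g}x$. Since $\E vv^\top=I$, the Cauchy--Schwarz inequality gives $\E X\le\ip{Pg}x+b\|x\|$.

Moreover, $|X|=4B|\ip vx|$. Hence $\E X^4\le3(4B\|x\|)^4$ and $\E e^{2|X|}\le2e^{32B^2\|x\|^2}\le4$. It follows that
\[
\E e^X\le1+\E X+\tfrac12\E\big[X^2e^{|X|}\big]\le1+\E X+16\sqrt3\,B^2\|x\|^2.
\]
The lemma follows from $16\sqrt3\le28$ and $1+t\le e^t$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:kernel}, \ref{lem:balance} and~\ref{lem:avg}}

We begin with a consequence of \eqref{eq:clarke}. For every $\theta\in\cC$, $h\in\cT(\theta)$ and $\varsigma>0$, there are $s\in(0,1)$ and $\theta'\in\cC$ with
\begin{equation}\label{eq:step}
\ell(z,\theta')\le\ell(z,\theta)+s\big(\ell^\circ(z,\theta;h)+\varsigma\big)\qquad\text{for all }z\in\cZ.
\end{equation}
To see this, choose $h'=t(y-\theta)$ with $t\ge0$, $y\in\cC$ and $\|h'-h\|\le\varsigma/2$. Then take $\theta'=\theta+sh'$ with $s$ small. The function $\ell^\circ$ is $1$-Lipschitz in the direction, and one $s$ works for all $z$ because $\cZ$ is finite.

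\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Fix $\theta$ and $y$. Let $K\subset\mathbb R\times\mathbb R^p$ be the set of pairs $(R_Q(\theta)-R_Q(y),\,Qg)$, where $Q\in\cP$ and $g(z)\in\partial\ell(z,\theta)$. This set is compact. It is also convex. Indeed, the mixture with weights $t,1-t$ of the pairs given by $(Q,g)$ and $(Q',g')$ is the pair given by
\[
Q''=tQ+(1-t)Q',\qquad g''(z)=\frac{tQ(z)g(z)+(1-t)Q'(z)g'(z)}{Q''(z)}\in\partial\ell(z,\theta),
\]
where $g''(z)$ is any subgradient if $Q''(z)=0$.

Let $V=\{\eta\in\cT(\theta):\|\eta\|\le1\}$. For $(a,x)\in K$ we have $|x|_\theta\le1$. So Assumption~\ref{a:model} gives
\[
\min_{\eta\in V}\Big[a+\ip x\eta+\tfrac12\|\eta\|^2\Big]=a-\tfrac12|x|_\theta^2\le\frac1{2n}.
\]
The bracket is continuous, affine in $(a,x)$ and convex in $\eta$. Both $K$ and $V$ are compact and convex. By the minimax theorem, a single $\eta\in V$ makes the bracket at most $1/(2n)$ on all of $K$.
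\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $A\subset\mathbb R^{\cZ}$ be the convex hull of the vectors $(\ell^\circ(z,\theta;h(\theta)))_{z\in\cZ}$, for $\theta\in\cC$. It suffices to show that $A$ meets the open convex set $O=\{x:x_z>-1/n\text{ for all }z\}$.

Suppose it does not. Then some non-zero $Q\in\mathbb R^\cZ$ satisfies $\ip Qa\le\ip Qx$ for all $a\in A$ and $x\in O$. The entries of $Q$ must be non-negative, so we can scale $Q$ to be a distribution. It follows that
\[
Q\ell^\circ(\cdot,\theta;h(\theta))\le-1/n\qquad\text{for every }\theta\in\cC.
\]
Let $\theta$ minimize $R_Q$ over $\cC$. Then \eqref{eq:step} with $\varsigma=1/(2n)$ gives $R_Q(\theta')<R_Q(\theta)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\theta$ minimize the continuous function $F$. Put
\[
a_Q=R_Q(\theta)-\frac1T\sum_tR_Q(\theta_t),\qquad h=\frac1T\sum_t\eta(\theta,\theta_t)\in\cT(\theta).
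\]
Choose $g(z)\in\partial\ell(z,\theta)$ with $\ip{g(z)}h=\ell^\circ(z,\theta;h)$. Averaging Lemma~\ref{lem:kernel} over $y=\theta_1,\dots,\theta_T$ gives
\[
Q\ell^\circ(\cdot,\theta;h)\le\frac1{2n}-a_Q\qquad\text{for all }Q\in\cP.
\]
With $s$ and $\theta'$ from \eqref{eq:step}, we obtain
\[
F(\theta)\le F(\theta')\le\max_{Q\in\cP}\Big[(1-s)a_Q+s\Big(\frac1{2n}+\varsigma\Big)\Big]=(1-s)F(\theta)+s\Big(\frac1{2n}+\varsigma\Big).
\]
Hence $F(\theta)\le\frac1{2n}+\varsigma$ for every $\varsigma>0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:model}}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
The kernel, the balancing distributions, the maps $g_t$ and the final minimization depend on the data only through the $T$ probes. So privacy follows from Lemma~\ref{lem:priv}. The learner has finitely many possible histories, so all its choices are measurable. By Lemma~\ref{lem:acc}, it remains to prove the bound with probability $1-2\zeta/3$ in an ideal interaction.

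Write $\bar g_t=Pg_t$. Let $\E_t$ denote expectation given the first $t-1$ rounds and $\theta_t$. Fix $y\in\cN$ and abbreviate $\eta=\eta(\theta_t,y)$. Apply Lemma~\ref{lem:probe} with $x=\pm\lambda\eta$. Since $28\lambda B^2=1/16$ and $b\|\eta\|\le4b^2+\|\eta\|^2/16$,
\begin{equation}\label{eq:mgf}
\E_t\,e^{\pm\lambda\ip{\hat g_t}\eta}\le\exp\Big(\lambda\Big[\pm\ip{\bar g_t}\eta+\tfrac18\|\eta\|^2+4b^2\Big]\Big).
\end{equation}

\emph{The total weight.}
The number $a=-\lambda\ip{\bar g_t}\eta$ satisfies $|a|\le\lambda\le1/8$ and $a^2\le\lambda\|\eta\|^2/8$. Using \eqref{eq:mgf} and the inequality $e^{a-a^2}\le1+a$, valid for $|a|\le1/2$, we get
\[
\E_t\,e^{-\lambda c_t(y)}\le e^{4\lambda b^2}e^{a-\lambda\|\eta\|^2/8}\le e^{4\lambda b^2}\big(1-\lambda\ip{\bar g_t}{\eta(\theta_t,y)}\big).
\]
Average over $y\sim w_t$. By the choice of $g_t$,
\[
\E_t\sum_yw_t(y)e^{-\lambda c_t(y)}\le e^{4\lambda b^2}\Big(1-\lambda P\ell^\circ\big(\cdot,\theta_t;h_t(\theta_t)\big)\Big).
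\]
By Lemma~\ref{lem:balance}, the mean of the right side over $\theta_t$ is at most $e^{\lambda(4b^2+1/n)}$.

Let $W_t=|\cN|^{-1}\sum_y\exp\big(-\lambda\sum_{i\le t}c_i(y)\big)$. Then $W_0=1$ and $W_t/W_{t-1}=\sum_yw_t(y)e^{-\lambda c_t(y)}$. Therefore $\E W_T\le e^{\lambda T(4b^2+1/n)}$.

Fix $y^*\in\cN$ with $R(y^*)\le R^*+1/n$. Apply Markov's inequality to $W_T$ and keep only the term of $y^*$. With probability at least $1-\zeta/3$,
\begin{equation}\label{eq:low}
-\sum_{t=1}^Tc_t(y^*)\le T\Big(4b^2+\frac1n\Big)+\frac{\log(3|\cN|/\zeta)}\lambda.
\end{equation}

\emph{The weight of $y^*$.}
Now let $\eta=\eta(\theta_t,y^*)$. By \eqref{eq:mgf} and Lemma~\ref{lem:kernel} with $Q=P$,
\begin{align*}
\E_t\,e^{\lambda c_t(y^*)}&\le\exp\Big(\lambda\Big[\ip{\bar g_t}\eta+\tfrac38\|\eta\|^2+4b^2\Big]\Big)\\
&\le\exp\Big(\lambda\Big[R(y^*)-R(\theta_t)+\frac1{2n}+4b^2\Big]\Big).
\end{align*}
Move the risks to the left side, iterate over $t$, and apply Markov's inequality. With probability at least $1-\zeta/3$,
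\begin{equation}\label{eq:up}
\sum_{t=1}^T\big[c_t(y^*)+R(\theta_t)-R(y^*)\big]\le T\Big(4b^2+\frac1{2n}\Big)+\frac{\log(3/\zeta)}\lambda.
\end{equation}

\emph{The output.}
Lemma~\ref{lem:avg} gives $R(\hat\theta_n)\le\frac1T\sum_tR(\theta_t)+\frac1{2n}$. Adding \eqref{eq:low} and \eqref{eq:up} therefore yields
\[
R(\hat\theta_n)-R^*\le8b^2+\frac3n+\frac{\log|\cN|+2\log(3/\zeta)}{\lambda T}.
\]
We have $\log|\cN|\lesssim p\Lambda$ and $1/\lambda\lesssim\Lambda$. By \eqref{eq:par}, the last term is $\lesssim\Lambda^6u^2$. The bound \eqref{eq:b} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce to a finite data space. Fix $\theta_0\in\cC$ and subtract $\ell(z,\theta_0)$ from each loss. This changes neither the assumptions nor the excess risk. By the Arzel\`a--Ascoli theorem, the functions $\ell(z,\cdot)$ now form a totally bounded set in the supremum norm on $\cC$. Choose a finite ordered set $\cZ_0\subset\cZ$ whose losses form a $\frac1n$-net of it.

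Replace each sample by the first element of $\cZ_0$ whose loss is within $1/n$ of its own. This map is measurable, because the supremum can be taken over a countable dense subset of $\cC$. It preserves adjacency and independence, and it changes every excess population risk by at most $2/n$. Assumption~\ref{a:pl} still holds, since $\cZ_0^n\subset\cZ^n$.

We now verify Assumption~\ref{a:model}, with $\cP$ the set of all distributions on $\cZ_0$. Fix $Q$, $\theta$ and a selection $g$, and let $y$ minimize $R_Q$. Draw $z_1,\dots,z_n$ i.i.d.\ from $Q$ and put $\tilde g=\frac1n\sum_ig(z_i)$. Let $x$ be the point of $\cT^*(\theta)$ nearest to $Qg$. By Assumption~\ref{a:pl},
\[
2\big(R_Q(\theta)-R_Q(y)\big)=2\E\big[R_n(\theta)-R_n(y)\big]\le\E|\tilde g|_\theta^2\le\E\|\tilde g-x\|^2\le|Qg|_\theta^2+\frac1n.
\]
Theorem~\ref{thm:model} therefore applies to the rounded sample, and \eqref{eq:main} follows.
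\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\cZ=\{-1,1\}^p$, $r=G/(3\mu\sqrt p)$, $\cC=[-r,r]^p$ and $\ell(z,\theta)=\frac\mu2\|\theta-rz\|^2$. The gradients have norm at most $2G/3$ on $\cC$, and the loss is $\mu$-strongly convex. So both assumptions hold.

Draw $x$ uniformly from $[-1,1]^p$, and let $P$ be the product distribution with mean $x$. Put $f=\hat\theta_n/r\in[-1,1]^p$ and $a^2=\E\|f-x\|^2$. The expected excess risk is $G^2a^2/(18\mu p)$. If $a^2>p/12$ we are done, so assume $a^2\le p/12$.

Let $A_i=\ip{f-x}{z_i-x}$. Differentiating the likelihood gives
\[
\E\Big[f_j\sum_i(z_{ij}-x_j)\,\Big|\,x\Big]=(1-x_j^2)\frac{\partial}{\partial x_j}\E[f_j\mid x].
\]
Integrate by parts in $x_j$ and sum over $j$. Since $\E\|x\|^2=p/3$,
\[
\sum_i\E A_i=2\E\ip xf\ge2\Big(\frac p3-a\sqrt{\frac p3}\Big)\ge\frac p3.
\]
By the Cauchy--Schwarz inequality, the left side is at most $a\sqrt{np}$. Hence $a^2\ge p/(9n)$.

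Define $A_i'$ in the same way as $A_i$, but with $f$ computed after replacing $z_i$ in the input by an independent copy. Then $\E A_i'=0$ and $\E(A_i')^2\le a^2$. So the positive and negative parts of $A_i'$ have the same mean, which is at most $a/2$. Also $|A_i|,|A_i'|\le4p$. Integrating the DP inequality over the tails of the two parts gives
\[
\E A_i\le(e^\epsilon-e^{-\epsilon})\frac a2+8p\delta\le2\epsilon a+\frac p{6n}.
\]
Summing over $i$ yields $a\ge p/(12n\epsilon)$. The two lower bounds on $a$ prove the claim on average over $x$, and hence for some $x$.\qed

\subsection{Proof of Theorem~\ref{thm:holder}}

After normalization, $\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|\le(\kappa\|\theta-\theta'\|)^\alpha$. Let $c$ be a large universal constant, and let $C$ be large in terms of $c$. Define $d_*>0$ by
\[
d_*^2=C\big(\Lambda^9/n+\Lambda^{11}u^2\big)+\big(C\Lambda^{11}\kappa u^2\big)^\beta.
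\]
The excess risk never exceeds $1/2$, so we may assume $d_*\le1$. By \eqref{eq:b}, $d_*\ge27\Lambda b$.

\emph{The algorithm.}
Start anywhere in $\cC$, and run one phase for each $d=1,\frac12,\frac14,\dots$ with $d\ge d_*$. A phase uses
\[
s=d^{1/\alpha}/\kappa\le d,\qquad K=\lceil27d/s\rceil\le28\kappa d^{1-1/\alpha}.
\]
It starts at the current point $\theta_0$ and ends at $\theta_K$, where
\[
\theta_{t+1}\in\arg\min\big\{\ip{\hat g_t}\theta:\theta\in\cC,\ \|\theta-\theta_t\|\le s\big\}.
\]
The output is the end point of the last phase.

The vectors $\hat g_t$ are built from the following estimate. Given a map $g$ with $\|g(z)\|\le A$, where $d\le A\le2$, estimate $Pg$ by $A$ times the average of $k=\lceil cp\Lambda^4A^2/d^2\rceil$ probes of $g/A$. Let $\hat g_0$ be this estimate for $g=\nabla\ell(\cdot,\theta_0)$ and $A=1$. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$. Let $\hat g_t$ be $\hat g_{t-2^j}$ plus the estimate for
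\[
g=\nabla\ell(\cdot,\theta_t)-\nabla\ell(\cdot,\theta_{t-2^j}),\qquad A=A_j:=\min\{2,2^{j\alpha}d\}.
\]
The bound $A_j$ is valid because $\|\theta_t-\theta_{t-2^j}\|\le2^js$.

\emph{The number of probes.}
In one phase, level $j$ occurs at most $K/2^j$ times. Put $x=2^{j\alpha}d\ge d$, so that $K/2^j\le28\kappa d\,x^{-1/\alpha}$. The quantity $\min\{2,x\}^2x^{-1/\alpha}$ is at most $2$ if $\alpha\ge1/2$, and at most $d^{2-1/\alpha}$ if $\alpha<1/2$. In both cases,
\[
\frac K{2^j}\cdot\frac{A_j^2}{d^2}\le56\kappa d^{-2/\beta}\le\frac{56}{C\Lambda^{11}u^2}.
\]
Taking $j=0$ shows that $K\le n^2$, so there are $\mathcal O(\Lambda)$ levels. There are also $\mathcal O(\Lambda)$ phases. For the initial estimate of a phase we have $A^2/d^2\le1/(C\Lambda^{11}u^2)$. So the total number of probes is $\mathcal O\big(cp/(C\Lambda^5u^2)\big)$, which is at most $T$ by \eqref{eq:par}.

Lemma~\ref{lem:priv} now gives privacy. The oracle needs each $\psi_j$ only on the batch $S_j$, and $T\le n^2$. This gives the stated running time.

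\emph{The accuracy of the gradients.}
By Lemma~\ref{lem:acc}, we may work in an ideal interaction at a cost of $\zeta/3$ in probability. Consider one estimate and a unit vector $e$. Put $t_0=d/(20A\Lambda)$, and apply Lemma~\ref{lem:probe} to its $k$ probes with $x=t_0e/(56B^2)$. By Markov's inequality, the error of the estimate in direction $e$ exceeds $A(b+t_0)$ with probability at most $\exp(-kt_0^2/(112B^2))$.

Take a union bound over a $\frac12$-net of the unit sphere with at most $5^p$ points. For large $c$, except with probability $\zeta/n^3$, the error of the estimate has norm at most
\[
2A(b+t_0)\le4b+\frac d{10\Lambda}.
\]
There are at most $n^2$ estimates in total. Each $\hat g_t$ is a sum of at most $2+\log_2K\le4\Lambda$ of them, and their targets telescope to $\nabla R(\theta_t)$. So with probability at least $1-\zeta/3$, at every step of every phase,
\[
\|\hat g_t-\nabla R(\theta_t)\|\le16\Lambda b+0.4d\le d.
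\]

\emph{Descent.}
The optimality conditions for $\theta_{t+1}$ give a multiplier $\chi\ge0$ with
\[
\hat g_t+\chi(\theta_{t+1}-\theta_t)/s\in\cT^*(\theta_{t+1}),
\]
where $\chi=0$ unless $\|\theta_{t+1}-\theta_t\|=s$. In particular, $|\hat g_t|_{\theta_{t+1}}\le\chi$. Taking the inner product with $\theta_t-\theta_{t+1}\in\cT(\theta_{t+1})$ gives $\ip{\hat g_t}{\theta_t-\theta_{t+1}}\ge\chi s$. On the segment from $\theta_t$ to $\theta_{t+1}$, the gradient $\nabla R$ stays within $2d$ of $\hat g_t$. Hence
\[
R(\theta_t)-R(\theta_{t+1})\ge s(\chi-2d)\ge s\big(|\nabla R(\theta_{t+1})|_{\theta_{t+1}}-4d\big).
\]
If $R(\theta_{t+1})-R^*>18d^2$, the PL condition makes the right side at least $2ds$.

Suppose that a phase ends with excess risk above $18d^2$. By backward induction, each of its steps lowered the risk by at least $2ds$. So the phase started with excess risk above $18d^2+2dsK\ge72d^2$. Equivalently, a phase that starts with excess risk at most $72d^2$ ends with at most $18d^2=72(d/2)^2$. The first phase meets this starting condition, and the last phase has $d<2d_*$. Therefore $R(\hat\theta_n)-R^*\le72d_*^2$.\qed

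\end{document}
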